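# Efficient Confidence Intervals for Policy Evaluation in Arbitrary Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

After an adaptive experiment, the usual interval around the sample mean is short but may undercover, while intervals protected against adaptivity are wider. We determine when this protection is free. A confidence set that is valid under every design can attain the classical width on a class of assignment processes if and only if the arm's final sample size can be forecast from earlier assignments. Whenever any such set attains it, an adaptively weighted mean does. We then give one explicit estimator that uses neither assignment probabilities nor knowledge of the algorithm. Its test statistic is normal under every design, exactly so for Gaussian outcomes of known variance. It is efficient under both polynomial and logarithmic growth of the sample size. For Thompson sampling with no probability floor, its width relative to the classical interval is bounded in probability, uniformly over arm values. The ratio tends to one unless the arm is within $O(T^{-1/2})$ of a tie for first place, and we show that this exception is unavoidable. We obtain a corresponding result for treatment effects.

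## 1 Introduction

A bandit algorithm decides how often each treatment is observed, and it bases that decision on the outcomes. If the number $N$ of observations of an arm had been fixed in advance, we would report the Wald interval: the sample mean plus or minus $z\sigma/\sqrt N$. We would like an interval of the same width that remains valid however $N$ came about.

An example shows the obstacle. An arm has $\mathcal N(Q,1)$ outcomes, and two fixed designs both begin by pulling it $n$ times. The first then drops the arm, and the second continues to a far larger sample. The Wald interval is exact under both. A third design follows the first if the interval after $n$ pulls excludes zero, and follows the second otherwise. When $Q=0$, the 95% interval now misses with probability close to $0.05+0.95\times0.05=0.0975$. Every data set from the third design could have come from one of the fixed designs. So an interval protected against the third cannot agree with the Wald interval under both of the others.

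Hadad, Hirshberg, Zhan, Wager and Athey (2021) obtain normal test statistics by spending a fixed variance budget over the experiment. Their construction needs known assignment probabilities that decay no faster than $t^{-a}$ for some $a<1$, which excludes algorithms with logarithmic regret. They suggest, as a heuristic, spending the budget according to a prediction of future sampling. They prove no guarantee on width, and they ask for an optimality theory.

We give a first-order theory, in which prediction turns out to be both necessary and sufficient. There are three main results.

1. The conflict in the example is the only obstacle to the Wald width. Where it is absent, adaptive weights attain that width. Where it is present, no valid confidence set does, normal or otherwise (Theorem 2).
2. One forecast, computed from three past pull times, works for designs with convergent positive assignment probabilities, polynomially decaying exploration, or optimal logarithmic regret (Theorem 3 and Corollary 4).
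3. For Thompson sampling with no floor, we identify exactly the signal strengths at which the Wald width is attainable, and the same forecast attains it there (Theorem 6).

Coverage never depends on the forecast being right. Other work either justifies the Wald interval for particular algorithms or widens it by a factor that grows with the sample size. Section 5 reviews both approaches.

## 2 Policy Evaluation without Assignment Probabilities

There are $K$ arms. The $n$-th pull of arm $w$ reveals $X_n(w)$. These variables are independent, and for each arm they are identically distributed with mean $Q(w)$ and variance $\sigma_w^2>0$. A *design* is any rule that chooses the arm $W_t$ in period $t\le T$ from past data and independent randomness. We write $Y_t$ for the observed outcome and $\mathbf W=(W_1,\dots,W_T)$ for the assignment sequence.

Let $N_t(w)$ count the pulls of arm $w$ through period $t$, let $N(w)=N_T(w)$, and let $\tau_n(w)$ be the period of its $n$-th pull. We omit $w$ when the arm is fixed. Let $z(\alpha)$ be the two-sided normal critical value at level $\alpha\in(0,1)$, and write $z=z(\alpha)$.

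Limits are taken as $T\to\infty$. Unless stated otherwise, the design and the outcome distributions may change with $T$, so the limits are uniform. We set $m_T=\lceil\log\log T\rceil$.

**Assumption 1 (Growing sample).** $\mathbb P(N\ge m_T)\to1$.

### 2.1 Normal test statistics from forecasts

A *forecast* is a sequence $F_n$ with $\max(n,m_T)\le F_n\le T$, where $F_n$ is a function of the assignments through period $\tau_n$. It is our guess at $N$ when the $n$-th pull is assigned. The ratio $\rho_n=n/F_n$ is then our guess at the fraction of the sample collected so far.

Starting from $v_0=0$, define nonnegative weights by

$$
h_n^2=\min\Big\{\frac1{F_n},\ (\rho_n-v_{n-1})_+\Big\},\qquad v_n=v_{n-1}+h_n^2,\qquad A=\sum_{n\le N}h_n. \tag{1}
$$

The first term in the minimum divides a unit variance budget equally among the predicted number of observations. The second keeps spending from running ahead of predicted progress:

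$$
v_n\le\max_{i\le n}\rho_i\le1. \tag{2}
$$

An arm may be dropped without warning, so part of the budget may be left over. We fill it with an independent standard normal variable $\xi_w$ and define

$$
Z_w(q)=\frac1{\sigma_w}\sum_{n\le N}h_n\,(X_n-q)+\sqrt{1-v_N}\;\xi_w. \tag{3}
$$

Our interval is $\{q:|Z_w(q)|\le z\}$. If $N\ge1$, it equals

$$
\hat Q\pm\frac{z\sigma_w}{A},\qquad \hat Q=\frac{\sum_{n\le N}h_nX_n+\sigma_w\sqrt{1-v_N}\,\xi_w}{A}. \tag{4}
$$

**Theorem 1.** *Take any design and any forecasts.*

*(a) If the outcomes are Gaussian, then $Z_1(Q(1)),\dots,Z_K(Q(K))$ are independent standard normal variables for every $T$.*

*(b) If $\mathbb E|X_1(w)-Q(w)|^3\le B\sigma_w^3$ for a constant $B$ and all $w$, then these variables converge jointly to that law. For any arm satisfying Assumption 1, $\sigma_w$ may be replaced by the sample standard deviation.*

By the Cauchy–Schwarz inequality, $A^2\le Nv_N\le N$. The interval (4) is therefore wider than the Wald interval by the factor $\sqrt N/A\ge1$. When this factor tends to one, so does $v_N$, and the added noise becomes negligible.

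### 2.2 When efficiency is possible

We now compare (4) with all other procedures, in the Gaussian model with unit variances. A confidence set $C$ for $Q(w)$ is any jointly measurable, possibly randomized, function of the recorded assignments and outcomes. It is *design-robust* if its coverage is at least $1-\alpha-o(1)$, uniformly over all designs and all $Q\in[0,1]^K$.

For an assignment sequence $s$ with $N(s)$ pulls of the arm, define the *width of $C$ at $s$* by

$$
\ell(s)=\sup_{Q\in[0,1]^K}\mathbb E_{s,Q}\,|C|,
$$

where $s$ is run as a fixed design and $|C|$ is Lebesgue measure. If the length of $C$ depends only on the assignments, as it does for (4), then $\ell(\mathbf W)$ is the realized length.

Let $\mathcal P_T$ be any class of laws for $\mathbf W$, generated by adaptive experiments or otherwise. We call $C$ *efficient on $\mathcal P_T$* if $\sqrt N\,\ell(\mathbf W)\le2z+o_p(1)$ uniformly over the class.

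**Theorem 2.** *Every design-robust confidence set satisfies $\sqrt{N(s)}\,\ell(s)\ge2z-o(1)$, uniformly over sequences with $N(s)\ge m_T$. Moreover, if Assumption 1 holds uniformly over $\mathcal P_T$, the following are equivalent.*

*(a) Some design-robust confidence set is efficient on $\mathcal P_T$.*

*(b) Some forecast satisfies, uniformly over $\mathcal P_T$,*

$$
\max_{n\le N}\Big|\frac n{F_n}-\frac nN\Big|\xrightarrow{p}0. \tag{5}
$$

*(c) For some forecast, the interval (4) is efficient on $\mathcal P_T$.*

*Any forecast satisfying (5) gives $\sqrt N/A\xrightarrow{p}1$.*

Condition (5) asks for two things. The forecast must be accurate once a fixed fraction of the sample has arrived. Before then, it must not wrongly suggest that sampling is well advanced.

This differs from the usual stability condition, which asks that $N$ be asymptotically deterministic. Each fixed design in the introduction is stable, but no forecast serves both. Conversely, an arm whose share of the sample converges to a random positive limit is unstable, yet the next subsection shows that (5) holds for it.

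### 2.3 Constructing forecasts

It remains to forecast $N$ without knowing the algorithm. Under polynomial growth of $N_t$, the quantity $\log\tau_n$ is roughly linear in $\log n$. Under logarithmic growth it is roughly linear in $n$. Both shapes belong to the family

$$
\psi_\gamma(x)=\frac{x^\gamma-1}{\gamma}\quad(0<\gamma\le1),\qquad \psi_0(x)=\log x.
$$

We fit this family to three past pull times and extrapolate to period $T$, as in the tail estimator of Pickands (1975).

For $n\le3$, set $F_n=T$. For $n\ge4$, let

$$
d_n=\log\frac{\tau_n}{\tau_{\lfloor n/2\rfloor}},\qquad d_n'=\log\frac{\tau_{\lfloor n/2\rfloor}}{\tau_{\lfloor n/4\rfloor}},
$$

let $\hat\gamma$ be $\log_2(d_n/d_n')$ truncated to $[0,1]$, and set

$$
F_n=n\,\psi_{\hat\gamma}^{-1}\Big(\frac{|\psi_{\hat\gamma}(1/2)|}{d_n}\,\log\frac T{\tau_n}\Big),\quad\text{truncated to }[m_T,T]. \tag{6}
$$

The next two conditions concern width only.

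**Assumption 2 (Regular growth).** There are possibly random $a_T>0$ and $\gamma_T\in[0,1]$ such that, for every $x\in(0,1)$,

$$
a_T^{-1}\log\big(\tau_{\lceil xN\rceil}/T\big)-\psi_{\gamma_T}(x)\xrightarrow{p}0.
$$

**Assumption 3 (No false alarms).** For every $\eta>0$,

$$
\lim_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \mathbb P\Big(\max_{4\le n\le\varepsilon N}\frac{d_n}{\log(T/\tau_n)}>\eta\Big)=0.
$$

**Theorem 3.** *Under Assumptions 1, 2 and 3, the forecast (6) satisfies (5). Hence $\sqrt N/A\xrightarrow{p}1$.*

**Corollary 4.** *Fix outcome distributions and a design that does not depend on $T$. With the forecast (6), $\sqrt N/A\xrightarrow{p}1$ in each of the following cases.*

*(a) $N_t/t^b\to c$ almost surely, where $b\in(0,1]$ and $c\in(0,\infty)$ may be random.*

*(b) $N_t/(\log t)^b\xrightarrow{p}c$ for constants $b\ge1$ and $c>0$.*

*(c) The best arm is unique and the design attains the bound of Lai and Robbins (1985). In this case the conclusion holds for every arm.*

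Case (a) applies whenever the assignment probability $e_t$ satisfies $t^ae_t\to c'\in(0,\infty)$ almost surely for some $a\in[0,1)$, by the conditional Borel–Cantelli lemma. The analyst does not need to know which case holds, or any of its constants.

A bad forecast can make (4) very wide, but the damage can be limited. After computing (1), replace $h_n^2$ by $(1-\kappa)h_n^2+\kappa/\{n(1+\log T)\}$, and recompute $v_N$ and $A$. The squared weights are still at most $1/m_T$ and sum to at most one, which is all that the proof of Theorem 1 uses. The width ratio is now at most $\sqrt{(1+\log T)/\kappa}$ under every design. Letting $\kappa\to0$ slowly preserves Theorem 3.

## 3 Estimating Treatment Effects

For the difference $Q(1)-Q(2)$, the Wald benchmark has width $2zS$, where

$$
S^2=\frac{\sigma_1^2}{N(1)}+\frac{\sigma_2^2}{N(2)}.
$$

Although $Z_1$ and $Z_2$ are independent, a combination of them with data-dependent coefficients need not be normal. For this reason Hadad et al. (2021, Theorem 4) assume that the ratio of the two variance estimates converges. We need a condition of that kind only for width. In this section the variances are known.

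We build a third statistic whose coefficients are chosen before each outcome is seen. The current shares of the two arms in the variance are

$$
\pi_t(1)=\frac{\sigma_1^2N_t(2)}{\sigma_1^2N_t(2)+\sigma_2^2N_t(1)},\qquad \pi_t(2)=1-\pi_t(1).
$$

In a period with $W_t\in\{1,2\}$, let $h_{(t)}$ be the weight that (1) gives to that pull, and define $u_t\ge0$ by

$$
u_t^2=\min\Big\{\pi_t(W_t)\,h_{(t)}^2,\ 1-\sum_{s<t}u_s^2\Big\}.
$$

Set $u_t=0$ in other periods. With a further independent standard normal $\xi_0$, let

$$
Z_0(q_1,q_2)=\sum_{W_t=1}u_t\frac{Y_t-q_1}{\sigma_1}-\sum_{W_t=2}u_t\frac{Y_t-q_2}{\sigma_2}+\Big(1-\sum_tu_t^2\Big)^{1/2}\xi_0.
$$

This statistic need not depend on $q_1-q_2$ alone. We control the remaining dependence with the intervals for the two arms, in the manner of Berger and Boos (1994). For a fixed $\beta\in(0,\alpha/2)$, define the interval

$$
\big\{q_1-q_2:\ |Z_0(q_1,q_2)|\le z(\alpha-2\beta),\ \ |Z_1(q_1)|\le z(\beta),\ \ |Z_2(q_2)|\le z(\beta)\big\}. \tag{7}
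$$

**Theorem 5.** *Under every design, (7) covers $Q(1)-Q(2)$ with probability at least $1-\alpha$ for Gaussian outcomes, and at least $1-\alpha-o(1)$ under the moment condition of Theorem 1.*

*If both arms satisfy Assumption 1 and $\sqrt{N(w)}/A(w)=O_p(1)$, its width is $O_p(S)$. If in addition, for $w=1,2$,*

$$
\pi_T(w)\Big(1-\frac{A(w)}{\sqrt{N(w)}}\Big)\xrightarrow{p}0\qquad\text{and}\qquad\sum_{W_t=w}h_{(t)}^2\,|\pi_t(w)-\pi_T(w)|\xrightarrow{p}0, \tag{8}
$$

*then its width is at most $\{2z(\alpha-2\beta)+o_p(1)\}\,S$.*

With $\alpha=0.05$ and $\beta=0.001$, the last bound is within 1% of the Wald width. Condition (8) requires efficiency only for an arm that contributes appreciably to the variance.

## 4 Thompson Sampling

Hadad et al. simulate Thompson sampling with a probability floor at three signal strengths. Here we remove the floor and treat every signal strength.

The algorithm first pulls each arm once. In each later period it draws, independently for each arm, a normal variable centered at the arm's sample mean, with variance equal to the reciprocal of the arm's count. It pulls the arm with the largest draw.

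We keep $K$ fixed. The outcomes are sub-Gaussian with a fixed variance proxy $\nu^2$, and their variances are bounded away from zero. The algorithm's Gaussian model may therefore be wrong. The gaps $\Delta_w=\max_kQ(k)-Q(w)$ are bounded above, but otherwise vary freely with $T$. The *margin* of arm $w$ is

$$
g_w=\big|Q(w)-\max_{k\ne w}Q(k)\big|.
$$

**Theorem 6.** *Use the forecast (6). Along any such sequence of experiments, the following hold.*

*(a) Every arm satisfies Assumption 1 and $\sqrt N/A=O_p(1)$.*

*(b) If $Tg_w^2\to\infty$, then $\sqrt{N(w)}/A(w)\xrightarrow{p}1$.*

*(c) If $Tg_w^2$ is bounded and the outcomes are Gaussian with unit variance, then no design-robust confidence set for $Q(w)$ is efficient along the sequence.*

*(d) The interval (7) has width $O_p(S)$. If $T\max(\Delta_1,\Delta_2)^2\to\infty$, its width is at most $\{2z(\alpha-2\beta)+o_p(1)\}\,S$.*

Undersampling therefore costs nothing at first order beyond the small sample itself. An arm pulled only about $\log T$ times receives the width it would have had under a fixed design. The only loss occurs at a near-tie for first place.

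## 5 Related literature

Spending a fixed variance budget with weights chosen from past data goes back at least to Fisher (1998). Luedtke and van der Laan (2016) and Hadad et al. (2021) develop it for inverse propensity scores. The idea of guiding the spending by a prediction is due to Hadad et al., whose two-point rule is tailored to a known floor. What is new here is the necessity of prediction, a forecast that needs no model of the algorithm, and the efficiency guarantees.

Several methods avoid assignment probabilities. Deshpande et al. (2018) correct least squares by decorrelation. Ying, Khamaru and Zhang (2023) use weights that depend on an arm's count, which is the closest construction to (1). Their intervals exceed the Wald width by a diverging factor (their Corollary 3.2). Confidence sequences (Howard et al., 2021) are valid under every design and pay at least an iterated-logarithm factor.

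A second line of work justifies the Wald interval through stability (Lai and Wei, 1982; Khamaru and Zhang, 2024), and Shen et al. (2026) prove efficiency under a directional version of it. Yan and Zhong (2026) modify Thompson sampling to make it stable. For the unmodified algorithm, Han (2026) shows that suboptimal arms and a unique best arm are stable, derives a non-normal limit under exact ties, and inverts these limits. The critical value then depends on which case holds. Our interval needs no such distinction, and it also covers the near-ties studied by Kuang and Wager (2024).

Our proofs borrow several ideas. The lower bound combines the length identity of Pratt (1961) with the maximization of conditional error in Proschan and Hunsberger (1995). Lemma 9 extends to shrinking gaps the fixed-gap growth law for Thompson sampling (Fan and Glynn, 2022). Its scale is that of Lai (1987), and its proof uses a comparison from Agrawal and Goyal (2013).

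## 6 Discussion

Validity under all adaptive designs is compatible with the classical width exactly when the sample size can be forecast. In that case adaptive weighting is as good, at first order, as any other method. Several questions remain.

*What is the exact cost at a near-tie?* Theorem 6 shows that the loss is bounded and cannot vanish, but it does not identify the best constant. The lower bound concerns design-robust sets and the width $\ell$. A procedure built for one known algorithm is not subject to it.

*How quickly is efficiency approached?* Coverage is exact at every horizon for Gaussian outcomes, but the width results are asymptotic, and we have not studied them numerically. For a suboptimal arm the relevant large quantity is $\log(T\Delta_w^2)$, so convergence may be slow. Forecasts that also use past outcomes leave Theorem 1 intact and may do better.

*Can the added noise be removed?* It is negligible whenever the interval is efficient, but it may matter at near-ties.

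## Appendix A. Proofs of the general results

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\bar X_n$ for the mean of an arm's first $n$ outcomes.

### A.1 Proof of Theorem 1

Let $\zeta_t=(Y_t-Q(W_t))/\sigma_{W_t}$. For $\lambda\in\mathbb R^K$, define

$$
M_t=\exp\Big\{i\sum_{s\le t}\lambda_{W_s}h_{(s)}\zeta_s-\frac12\sum_w\lambda_w^2\big(1-v_{N_t(w)}(w)\big)\Big\}.
$$

Then $M_0=e^{-|\lambda|^2/2}$, and $\mathbb EM_T$ is the joint characteristic function of the $K$ statistics.

Condition on the past and on $W_t$, which fixes $x=\lambda_{W_t}h_{(t)}$. The conditional mean of $M_t-M_{t-1}$ is

$$
M_{t-1}e^{x^2/2}\big(\chi(x)-e^{-x^2/2}\big),
$$

where $\chi$ is the characteristic function of the standardized outcome of arm $W_t$. By (2), $|M_{t-1}e^{x^2/2}|\le1$.

For Gaussian outcomes the last factor is zero, which proves (a). In general, Taylor's theorem bounds it by $B|x|^3$. Each weight is at most $m_T^{-1/2}$, and each arm's squared weights sum to at most one. Therefore

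$$
|\mathbb EM_T-M_0|\le B\,m_T^{-1/2}\sum_w|\lambda_w|^3\to0.
$$

Finally, the unbiased sample variances $\hat\sigma_n^2$ form a reverse martingale, so

$$
\mathbb P\Big(\sup_{n\ge m_T}|\hat\sigma_n^2/\sigma^2-1|>\eta\Big)\le\eta^{-1}\,\mathbb E|\hat\sigma_{m_T}^2/\sigma^2-1|.
$$

The right side tends to zero because the squared standardized outcomes are uniformly integrable. The weighted sum in (3), evaluated at $q=Q(w)$, has second moment at most one. Slutsky's theorem then justifies the replacement of $\sigma_w$. ∎

### A.2 Proof of Theorem 2

**Overview.** A deterministic lemma shows that accurate forecasts give efficient weights. For the converse, we show that an efficient set must nearly coincide with the Wald interval. It cannot do so on two sequences that share a long beginning and end with different sample sizes. The sequences on which it is efficient therefore define a forecast.

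**Lemma 7.** *(a) If $\max_{n\le N}|\rho_n-n/N|\le\eta^2$ with $0<\eta\le1/5$, then $A\ge(1-5\eta)\sqrt N$.*

*(b) For any forecast and $1\le k\le N$, we have $A\ge\sqrt k\,\big(N/T-\max_{n\le k}\rho_n\big)$.*

*Proof.* By (1), each $n$ satisfies

$$
h_n^2=1/F_n\qquad\text{or}\qquad v_n\ge\rho_n. \tag{9}
$$

For (a), let $k_0=\lfloor\eta N\rfloor$. By (2), $v_{k_0}\le2\eta$. For $n>k_0$, the number $1/F_n=\rho_n/n$ lies between $(1-\eta)/N$ and $(1+\eta)/N$.

Let $k$ be the last index in $(k_0,N]$ with $h_k^2<1/F_k$, or $k=k_0$ if there is none. In either case $v_k\ge k/N-\eta$. Hence

$$
v_N\ge k/N-\eta+(1-\eta)(1-k/N)\ge1-2\eta.
$$

Since $h_n\ge h_n^2\sqrt{N/(1+\eta)}$ for $n>k_0$, we get $A\ge(1-4\eta)\sqrt{N/(1+\eta)}\ge(1-5\eta)\sqrt N$.

For (b), induction using (9) and $F_n\le T$ gives $v_n\ge n/T$. For $n>k$ we have $h_n^2\le1/k$, so $A\ge\sqrt k\,(v_N-v_k)$. Now apply (2). ∎

Lemma 7(a) proves the last claim of Theorem 2, and shows that (b) implies (c). Theorem 1 shows that (c) implies (a). We prove the lower bound, and then that (a) implies (b).

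**The lower bound.** Let $C$ be design-robust, and run a fixed sequence $s$ with $N=N(s)\ge m_T$. Give the other arms mean zero. Define

$$
R_\theta=\mathbb P(\theta\notin C\mid\text{data}),\qquad U_\theta=\sqrt N(\bar X_N-\theta),\qquad R_\theta^*=\mathbf 1\{|U_\theta|>z\}.
$$

Put $M=m_T^{1/4}$, $I=[1/M,\,1-1/M]$, and

$$
\Lambda_M(x)=\int_{-M}^Me^{ux-u^2/2}\,du=\int_{-M}^M\cosh(ux)\,e^{-u^2/2}\,du.
$$

For $\theta\in I$ and $|u|\le M$, the mean $q=\theta+u/\sqrt N$ lies in $[0,1]$. Its likelihood ratio against $\theta$ is $e^{uU_\theta-u^2/2}$. By Fubini's theorem,

$$
\sqrt N\,\ell(s)\ge\sqrt N\int_I\int_0^1\mathbb P_q(\theta\in C)\,dq\,d\theta\ge\int_I\mathbb E_\theta\big[(1-R_\theta)\Lambda_M(U_\theta)\big]\,d\theta.
$$

The last integrand equals

$$
\int_{-z}^z\Lambda_M(x)\phi(x)\,dx+\Lambda_M(z)(\alpha-\mathbb E_\theta R_\theta)+\mathbb E_\theta\big[(R_\theta^*-R_\theta)\{\Lambda_M(U_\theta)-\Lambda_M(z)\}\big].
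$$

Since $\Lambda_M\uparrow1/\phi$, the first term tends to $2z$. The second is at least $-o(1)$ by coverage. In the third, both factors have the sign of $|U_\theta|-z$, and the magnitude of the second factor increases with $M$. Thus, uniformly in $s$,

$$
\sqrt N\,\ell(s)\ge2z-o(1)+\int_I\mathbb E_\theta\big[\,|R_\theta^*-R_\theta|\;|\Lambda_1(U_\theta)-\Lambda_1(z)|\,\big]\,d\theta. \tag{10}
$$

This proves the lower bound.

**Efficient sets are nearly Wald intervals.** Suppose $C$ is efficient on $\mathcal P_T$. If $\eta_T\to0$ slowly enough, then

$$
\mathcal S_T=\big\{s:\ N(s)\ge m_T,\ \ \sqrt{N(s)}\,\ell(s)\le2z+\eta_T\big\}
$$

contains $\mathbf W$ with probability tending to one, uniformly over $\mathcal P_T$.

On $\mathcal S_T$, the integral in (10) tends to zero uniformly. Under $\theta$, the variable $|\Lambda_1(U_\theta)-\Lambda_1(z)|$ has a fixed law and is almost surely positive. Splitting according to whether it exceeds a small constant gives

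$$
\sup_{s\in\mathcal S_T}\int_I\mathbb E_\theta|R_\theta^*-R_\theta|\,d\theta\to0. \tag{11}
$$

**Efficient sequences cannot branch.** Fix $\varepsilon>0$. We claim that, for large $T$, no two sequences $s,s'\in\mathcal S_T$ agree through the arm's $k$-th pull while

$$
k\ge\varepsilon N(s)\qquad\text{and}\qquad N(s')\ge(1+\varepsilon)N(s).
$$

Suppose such pairs exist for infinitely many $T$. By (11), we can choose $\theta=\theta_T\in I$ so that $\mathbb E_\theta|R_\theta^*-R_\theta|\to0$ under both sequences.

Let $G=\sqrt k(\bar X_k-\theta)$. Let $c(G)$ and $c'(G)$ be the conditional means of $R_\theta^*$ given $G$, under $s$ and $s'$ respectively, when the true mean is $\theta$. Consider the design that follows the common beginning, observes $G$, and continues with $s$ if $c(G)\ge c'(G)$ and with $s'$ otherwise. Under this design, $C$ misses $\theta$ with probability

$$
\mathbb E\max\{c(G),c'(G)\}+o(1)=\alpha+\tfrac12\,\mathbb E|c(G)-c'(G)|+o(1).
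$$

Under $s$, the standard normal variables $G$ and $U_\theta$ have squared correlation $k/N(s)$. Hence $\mathbb E[G^2-1\mid U_\theta]=(U_\theta^2-1)\,k/N(s)$, and

$$
\mathbb E[c(G)(G^2-1)]=2z\phi(z)\,k/N(s).
$$

The same formula holds for $s'$. Subtract the two and apply Cauchy–Schwarz, using $|c-c'|\le1$ and $\mathbb E(G^2-1)^2=2$:

$$
\tfrac12\,\mathbb E|c(G)-c'(G)|\ge z^2\phi(z)^2\Big(\frac k{N(s)}-\frac k{N(s')}\Big)^2\ge z^2\phi(z)^2\frac{\varepsilon^4}{(1+\varepsilon)^2}.
$$

This contradicts design-robustness and proves the claim.

**The forecast.** Let $F_n$ be the smallest $N(s)$ among sequences $s\in\mathcal S_T$ that agree with $\mathbf W$ through period $\tau_n$. If there is none, let $F_n=T$. This is a forecast.

Suppose $\mathbf W\in\mathcal S_T$, so that $F_n\le N$. If $n<\varepsilon F_n$, then $0\le n/F_n-n/N<\varepsilon$. Otherwise the claim gives $N<(1+\varepsilon)F_n$, and the same bound follows. Since $\varepsilon$ is arbitrary, (5) holds. ∎

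### A.3 Proof of Theorem 3

When $m_T\le N\le T$, the truncation in (6) can only decrease $|n/F_n-n/N|$. Fix $\varepsilon>0$, and write $a=a_T$ and $\gamma=\gamma_T$.

**Late pulls.** The function $n\mapsto\log(\tau_n/T)$ is increasing and nonpositive for $n\le N$. The functions $\psi_\gamma$ are equicontinuous on $[\varepsilon/5,1]$ and vanish at 1. Applying Assumption 2 on a finite grid therefore gives

$$
\max_{\varepsilon N/5\le n\le N}\big|a^{-1}\log(\tau_n/T)-\psi_\gamma(n/N)\big|\xrightarrow{p}0.
$$

So, uniformly over $x=n/N\in[\varepsilon,1]$,

$$
d_n/a=x^\gamma|\psi_\gamma(1/2)|+o_p(1),\qquad d_n'/a=(x/2)^\gamma|\psi_\gamma(1/2)|+o_p(1).
$$

Both leading terms are at least $\varepsilon/4$, so $\hat\gamma=\gamma+o_p(1)$. The argument of $\psi_{\hat\gamma}^{-1}$ in (6) is

$$
-x^{-\gamma}\psi_\gamma(x)+o_p(1)=\psi_\gamma(1/x)+o_p(1).
$$

The map $(\gamma,y)\mapsto\psi_\gamma^{-1}(y)$ is uniformly continuous on $[0,1]\times[0,2/\varepsilon]$. Hence $F_n/n=1/x+o_p(1)$ uniformly.

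**Early pulls.** For $\gamma\in[0,1]$ and $y\ge0$, we have $\psi_\gamma^{-1}(y)\ge1+y$ and $|\psi_\gamma(1/2)|\ge1/2$. Therefore

$$
\rho_n\le\frac nT+\frac{2d_n}{\log(T/\tau_n)}\qquad(n\ge4), \tag{12}
$$

while $\rho_n=n/T$ for $n\le3$. Outside the event in Assumption 3, both $\rho_n$ and $n/N$ are at most $\varepsilon+2\eta$ for all $n\le\varepsilon N$. Letting $T\to\infty$, then $\varepsilon\to0$, then $\eta\to0$ proves (5). Lemma 7(a) finishes the proof. ∎

### A.4 Proof of Corollary 4

Assumption 1 is immediate in cases (a) and (b).

**Case (a).** Almost surely $\tau_n\sim(n/c)^{1/b}$, so $\tau_{\lceil xN\rceil}/T\to x^{1/b}$. This is Assumption 2 with $\gamma_T=0$ and $a_T=1/b$. The sequence $d_n$ converges and is therefore bounded. The maximum in Assumption 3 has limit superior at most $b\sup_nd_n/\log(1/\varepsilon)$, which tends to zero with $\varepsilon$.

**Case (b).** For $y\in(0,1]$ we have $N_{\lfloor T^y\rfloor}/N\xrightarrow{p}y^b$. Thus $\log\tau_{\lceil xN\rceil}/\log T\xrightarrow{p}x^{1/b}$, which is Assumption 2 with $\gamma_T=1/b$ and $a_T=(\log T)/b$. Since $d_n\le\log\tau_n$, the maximum in Assumption 3 is at most $\varepsilon^{1/b}/(1-\varepsilon^{1/b})+o_p(1)$.

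**Case (c).** Attaining the bound means that, on every instance of the parametric family, each suboptimal arm has $\mathbb EN_t\sim(\log t)/J$. Here $J\in(0,\infty)$ is its Kullback–Leibler divergence from the best arm. For such a design, Theorem 2 of Lai and Robbins (1985) gives $\mathbb P\{N_t\ge(1-\varepsilon)(\log t)/J\}\to1$ for every $\varepsilon>0$. Together these imply $N_t/\log t\xrightarrow{p}1/J$, so case (b) applies.

For the best arm, $t-N_t$ is nondecreasing with mean $O(\log t)$. Markov's inequality and the Borel–Cantelli lemma along $t=2^j$ give $N_t/t\to1$ almost surely, so case (a) applies. ∎

### A.5 Proof of Theorem 5

**Coverage.** Each $u_t$ is fixed before $Y_t$ is seen, $u_t\le m_T^{-1/2}$, and $\sum_tu_t^2\le1$. The argument of Section A.1 therefore applies to $Z_0(Q(1),Q(2))$. A union bound over the three constraints in (7) gives the coverage claims.

**Width.** The last two constraints confine each $q_w$ to an interval of length $2z(\beta)\sigma_w/A(w)$. This proves the $O_p(S)$ bound.

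Now assume (8), and let $\bar u_t^2=\pi_t(W_t)h_{(t)}^2$ denote the squared weights before truncation. Then

$$
\sum_t\bar u_t^2\le\pi_T(1)+\pi_T(2)+o_p(1)=1+o_p(1),
$$

so $\sum_t(\bar u_t-u_t)^2\le\sum_t(\bar u_t^2-u_t^2)=o_p(1)$. Since $(\sqrt x-\sqrt y)^2\le|x-y|$, it follows from (8) that

$$
\sum_{W_t=w}\big(u_t-\sqrt{\pi_T(w)}\,h_{(t)}\big)^2=o_p(1).
$$

Put $p_w=\sqrt{N(w)}/\sigma_w$ and $H_w=\sigma_w^{-1}\sum_{W_t=w}u_t$. Note that $\sqrt{\pi_T(w)}\,p_w=1/S$. By Cauchy–Schwarz and the first part of (8),

$$
H_w=\sqrt{\pi_T(w)}\,A(w)/\sigma_w+o_p(p_w)=1/S+o_p(p_w).
$$

Label the two arms $i,j$ so that $p_i\le p_j$. Then $p_i\le\sqrt2/S$, so $H_i=(1+o_p(1))/S$ and $|H_1-H_2|=o_p(p_j)$.

The statistic $Z_0$ depends on $(q_1,q_2)$ only through

$$
H_1q_1-H_2q_2=H_i(q_1-q_2)+(H_1-H_2)q_j.
$$

Over the region in (7), the left side varies by at most $2z(\alpha-2\beta)$, and $q_j$ varies by $O_p(1/p_j)$. Hence $H_i(q_1-q_2)$ varies by at most $2z(\alpha-2\beta)+o_p(1)$. ∎

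## Appendix B. Proofs for Thompson sampling

Let the algorithm continue past period $T$, and write $\delta=\delta_w=\Delta_w^2/2$. For real $t$, let $N_t=N_{\lfloor t\rfloor}$. Ville's inequality, applied to the sub-Gaussian exponential supermartingale with parameter $\pm r/\nu^2$, gives for all real $m,r>0$

$$
\mathbb P\Big(\sup_{i\ge m}|\bar X_i(w)-Q(w)|>r\Big)\le2e^{-mr^2/(2\nu^2)}. \tag{13}
$$

We also use a counting fact. Suppose that membership of each period in a random set is determined by the past. Suppose an event has conditional probability at least $p$ in each period of the set, and occurs in at most $M$ of them. Then the set has expected size at most $M/p$, as follows by summing the conditional probabilities.

### B.1 Growth of the sample size

**Lemma 8 (Waiting times).** *For each $\varepsilon\in(0,1]$ there are $C,c>0$, depending only on $\varepsilon$, $K$ and $\nu$, such that for every arm, every $n\ge1$ and every $x\ge1$,*

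$$
\mathbb P\big(\tau_n>x\,n\,e^{(1+\varepsilon)n\delta}\big)\le Cx^{-c}.
$$

*Proof.* We may assume $x>1$. Fix $y>0$, and for $j\ge0$ put

$$
n_j=n2^{-j},\qquad r_j^2=2\nu^2\{y+2\log(j+1)\}/n_{j+1}.
$$

Let $E$ be the event that $|\bar X_i(k)-Q(k)|\le r_j$ for all arms $k$, all $j$, and all $i\ge n_{j+1}$. By (13), $\mathbb P(E^c)\le4Ke^{-y}$.

Call an arm with the largest sample mean the *leader*, breaking ties by label. An arm is pulled if its draw exceeds the leader's mean while every other draw falls below its own arm's mean. Thus the leader is pulled with probability at least $2^{-K}$. If arm $w$ has count $i$ and trails the leader by $d$, it is pulled with probability at least $2^{-K}\bar\Phi(\sqrt i\,d)$.

Let $\mathcal B_j$ be the set of periods after initialization that begin with the count of $w$ in $[n_{j+1},n_j)$. Then $\tau_n\le K+\sum_j|\mathcal B_j|$. We split $\mathcal B_j$ into two parts.

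- In the first part, the leader's count is below $n_{j+1}$. The leader can be pulled in at most $Kn_j$ such periods, so their expected number is at most $2^KKn_j$.
- In the second part, on $E$, arm $w$ trails by at most $\Delta_w+2r_j$. Its assignment probability is then at least $p_j=2^{-K}\bar\Phi\big(\sqrt{n_j}(\Delta_w+2r_j)\big)$. The expected number of periods with count below $n_j$ and assignment probability at least $p_j$ is at most $n_j/p_j$.

Using $\bar\Phi(u)\ge\phi(u+1)$ for $u\ge0$, and $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$, we obtain

$$
1/p_j\le C_1e^{(1+\varepsilon)n\delta}\,e^{C_1y}\,(j+1)^{C_1}.
$$

Summing over $j$ gives $\mathbb E[\tau_n\mathbf 1_E]\le C_2\,n\,e^{(1+\varepsilon)n\delta}e^{C_1y}$. By Markov's inequality, the probability in the lemma is at most $4Ke^{-y}+C_2e^{C_1y}/x$. Take $y=(\log x)/(C_1+1)$. ∎

**Lemma 9 (Suboptimal arms).** *Along any sequence of instances and times $t$ with $\delta t\to\infty$,*

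$$
\delta N_t/\log(\delta t)\xrightarrow{p}1.
$$

*Proof.* Put $L=\log(\delta t)$ and $n^*=L/\delta$. Since $\delta$ is bounded, $n^*\to\infty$. Fix $\varepsilon\in(0,1/2)$.

For the lower bound, take $n=\lceil(1-\varepsilon)n^*\rceil$. Then

$$
ne^{(1+\varepsilon)n\delta}=O\big(\delta^{-1}L\,e^{(1-\varepsilon^2)L}\big)=o(t).
$$

Lemma 8 gives $\mathbb P(N_t\ge n)\to1$.

For the upper bound, let $\star$ be a best arm, and put

$$
q_0=Q(\star)-\varepsilon\Delta_w,\qquad n_+=\frac{n^*}{(1-2\varepsilon)^2},\qquad n_0=\big\lceil\sqrt L/\delta\big\rceil.
$$

By (13), with probability tending to one,

$$
\bar X_i(w)\le Q(w)+\varepsilon\Delta_w\ \text{ for } i\ge n_+,\qquad \bar X_i(\star)\ge Q(\star)-\varepsilon\Delta_w/2\ \text{ for } i\ge n_0. \tag{14}
$$

Whenever $w$ is pulled, either its draw exceeds $q_0$ or all draws are at most $q_0$. On (14), every pull of $w$ after its count reaches $n_+$ is therefore of one of three kinds.

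- *Arm $w$ has count at least $n_+$, its current mean satisfies (14), and its draw exceeds $q_0$.* The conditional probability of this draw is at most $e^{-n_+(1-2\varepsilon)^2\delta}=1/(\delta t)$. The expected number of such periods through $t$ is at most $1/\delta$.
- *Arm $\star$ has count below $n_0$.* There are $O_p(n_0)$ such periods, by Lemma 8 applied to $\star$, whose gap is zero.
- *Arm $\star$ has count $i\ge n_0$, its current mean satisfies (14), and all draws are at most $q_0$.* The conditional probability $f$ that the draw of $\star$ is at most $q_0$ satisfies $f\le\min\{1/2,\,e^{-i\varepsilon^2\delta/4}\}$. Arm $\star$ is pulled if it alone exceeds $q_0$. So the probability that all draws are at most $q_0$ is no more than $f/(1-f)\le2f$ times the probability of pulling $\star$. Arm $\star$ is pulled at most once at each count, so the expected number of these periods is at most $2\sum_{i\ge1}e^{-i\varepsilon^2\delta/4}\le8/(\varepsilon^2\delta)$.

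Each kind contributes $o_p(n^*)$. Hence $N_t\le n_++o_p(n^*)$, and we let $\varepsilon\to0$. ∎

### B.2 Proof of Theorem 6

It suffices to prove each claim along a further subsequence of any given subsequence. We may therefore assume that, for each arm, either $\delta T\to\infty$ or $\delta T$ is bounded.

In the first case, put $L=\log(\delta T)$ and $n^*=L/\delta$. Lemma 9 gives $N/n^*\xrightarrow{p}1$. Also, $n^*$ is at least a constant multiple of $\log T$, because $\delta$ is bounded and $\log(\delta T)/\delta$ decreases in $\delta$ for $\delta T>e$.

In the second case, put $n^*=T$. Lemma 8 with $n=\lceil\varepsilon T\rceil$ shows that $T/N=O_p(1)$.

In both cases Assumption 1 holds, $n^*\le T$, and $\mathbb P(N\le2n^*)\to1$.

**No false alarms.** Fix $\eta\in(0,1/4)$ and $x_0\ge1$. Apply Lemma 8, with its $\varepsilon$ equal to one, at every $n=2^j\le n^*$, taking $x=x_0(n^*/2^j)^\eta$. The failure probabilities sum to at most $C_\eta x_0^{-c}$, which is arbitrarily small for large $x_0$. Outside these failures, monotonicity gives

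$$
\tau_n\le2x_0\,n\,(n^*/n)^\eta\,e^{4n\delta}\qquad\text{for all }n\le n^*/2.
$$

Write $\lambda_n=\log(T/n)$. For $n\le\varepsilon n^*$ with $\varepsilon\le1/3$, we have $\lambda_n\ge\log(1/\varepsilon)\ge1$ and $4n\delta\le C\varepsilon\lambda_n$. The latter bound is immediate when $\delta T$ is bounded. When $\delta T\to\infty$, it follows from $n\delta\le\varepsilon L$ and $\lambda_n\ge L-\log L\ge L/2$.

Thus, for sufficiently small $\varepsilon$ and all $4\le n\le\varepsilon n^*$,

$$
d_n\le\log(3\tau_n/n)\le\log(6x_0)+(\eta+C\varepsilon)\lambda_n\le2\eta\lambda_n.
$$

It follows that $\log(T/\tau_n)\ge(1-2\eta)\lambda_n$, and so $d_n/\log(T/\tau_n)\le4\eta$. Assumption 3 therefore holds for every arm.

By (2) and (12), both $\max_{n\le\varepsilon N}\rho_n$ and $v_{\lfloor\varepsilon N\rfloor}$ then tend to zero in probability as $T\to\infty$ followed by $\varepsilon\to0$. We call this the *early spending bound*.

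**Part (b).** If $Tg_w^2\to\infty$, then either $\delta_wT\to\infty$, or $\delta_kT\to\infty$ for all $k\ne w$.

In the first case, apply Lemma 9 at $t=e^{yL}/\delta$ to get $N_t/N\xrightarrow{p}y$ for each $y\in(0,1]$. Inverting gives $L^{-1}\log(\tau_{\lceil xN\rceil}/T)\xrightarrow{p}x-1$. This is Assumption 2 with $\gamma_T=1$ and $a_T=L$.

In the second case, Lemma 9 shows that the other arms receive $o_p(T)$ pulls. Hence $\tau_{\lceil xN\rceil}/T\xrightarrow{p}x$, which is Assumption 2 with $\gamma_T=0$ and $a_T=1$.

In both cases Theorem 3 applies.

**Part (a).** If $\delta T\to\infty$, part (b) applies. Otherwise $T/N=O_p(1)$, so we can choose $c>0$ such that $N\ge cT$ with probability as close to one as we wish. By the early spending bound, we can then choose $\varepsilon$ such that $\max_{n\le\varepsilon N}\rho_n\le c/2$, again with probability close to one. On these events, Lemma 7(b) gives $A\ge(c/2)\sqrt{\lfloor\varepsilon N\rfloor}$.

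**Part (c).** Suppose an efficient design-robust set exists. By Theorem 2, some forecast satisfies (5).

Let $\mathbb P_+$ and $\mathbb P_-$ be the laws obtained by shifting $Q(w)$ by $+M/\sqrt T$ and $-M/\sqrt T$. For fixed $M$ they are contiguous to the original law of the experiment, so (5) holds under both.

Since $Tg_w^2$ is bounded, for sufficiently large fixed $M$ we have

$$
\liminf_T\mathbb P_+(N\ge0.9T)\ge0.9,\qquad \liminf_T\mathbb P_-(N\le0.1T)\ge0.9.
$$

Indeed, if either bound failed for arbitrarily large $M$, a diagonal sequence with $M\to\infty$ slowly would contradict Lemma 9.

Take $n=\lceil\varepsilon T\rceil$ with $\varepsilon<0.1$, and consider the event $D=\{\tau_n\le T,\ F_n\ge T/2\}$. By (5),

$$
\mathbb P_+(D)-\mathbb P_-(D)\ge0.8-o(1).
$$

However, $D$ is determined by the first $n$ outcomes of arm $w$, the outcome sequences of the other arms, and the algorithm's randomness. By Pinsker's inequality, the two laws of these variables differ in total variation by at most $M\sqrt{n/T}$. This is a contradiction once $M\sqrt\varepsilon<0.8$.

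**Part (d).** The $O_p(S)$ bound follows from part (a) and Theorem 5. For the sharp bound, we verify (8).

Relabel the arms and pass to a subsequence so that $\delta_1\ge\delta_2$, $\delta_1T\to\infty$, and $\delta_2/\delta_1\to r\in[0,1]$. Fix $\varepsilon\in(0,1)$, and put $L=\log(\delta_1T)$ and $t_y=e^{yL}/\delta_1$. We show that, for $w=1,2$,

$$
\max_{\tau_{\lceil\varepsilon N(w)\rceil}(w)\le t\le T}\Big|\frac{N_t(1)}{N_t(2)}-r\Big|\xrightarrow{p}0. \tag{15}
$$

Suppose $r>0$. Lemma 9 gives $\delta_wN_{t_y}(w)/L\xrightarrow{p}y$ for both arms. By monotonicity this holds uniformly over $y\in[\varepsilon/2,1]$. With probability tending to one, the periods in (15) all exceed $t_{\varepsilon/2}$, and (15) follows.

Suppose $r=0$. For any fixed $M$, the number $n=\lceil ML/\delta_1\rceil$ satisfies

$$
ne^{2n\delta_2}=e^{o(L)}/\delta_1=o(t_{\varepsilon/2}).
$$

By Lemmas 8 and 9, $N_{t_{\varepsilon/2}}(2)/N(1)\xrightarrow{p}\infty$. For $w=1$, the periods in (15) exceed $t_{\varepsilon/2}$ with probability tending to one, which proves (15). For $w=2$, the ratio in (15) is at most $N(1)/\{\varepsilon N(2)\}$, which also tends to zero.

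The share $\pi_t(w)$ is a uniformly Lipschitz function of $N_t(1)/N_t(2)$. By (15), the sum in (8) is therefore at most $v_{\lfloor\varepsilon N(w)\rfloor}(w)+o_p(1)$. The early spending bound now gives the second condition in (8).

The first condition holds for arm 1 by part (b). For arm 2, it holds by part (b) when $r>0$, and because $\pi_T(2)\xrightarrow{p}0$ when $r=0$. Theorem 5 completes the proof. ∎
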